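# Realization of line-free solution mappings and of sets of well-posed weights for vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector variational inequality yields one scalar variational inequality for each weight. We ask how the solution set of the scalar problem can depend on the weight. For upper semicontinuous, scalar $C$-pseudomonotone problems with $m\ge2$ criteria, we characterize by three elementary conditions the mappings with line-free values in $\mathbb R^q$ that arise in this way, up to a linear projection which is injective on each solution set and proper on their union. Each such mapping arises from an unconstrained monotone $C^1$ problem with at most $q+m$ variables. If all values lie in one line-free closed convex set, then $q+m-1$ variables suffice, and this number is optimal. Every open set of weights is the set on which some problem with $n$ variables has nonempty bounded solution sets if and only if $n\ge m$. For affine problems on polyhedra with a semialgebraic ordering cone, exactly the open semialgebraic sets occur. The characterization is extended to Banach spaces of criteria whose dual cone has a compact base.

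**Keywords** Vector variational inequality · Scalarization · Nonemptiness and boundedness · Inverse theorem · Recession cone

**Mathematics Subject Classification** 49J40 · 90C29 · 90C31

## 1 Introduction

Vector variational inequalities (*VVIs*) go back to Giannessi [2]. They are usually studied by scalarization [3]: the solution set of a (*VVI*) is the union of the solution sets $S(\xi)$ of scalar variational inequalities, where the weight $\xi$ runs over a base $C^{*0}$ of the dual ordering cone. Many qualitative results on (*VVIs*) therefore rest on properties of the mapping $\xi\mapsto S(\xi)$.

Flores-Bazán and Vera [4] describe the nonemptiness and compactness of solution sets in convex vector optimization through scalar problems. Huang et al. [5] do the same for (*VVIs*) under an additional recession condition. Fan, Jing and Zhong [1] remove that condition by considering the set of *well-posed weights*
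$$A=\{\xi\in C^{*0}: S(\xi)\text{ is nonempty and bounded}\}.$$
If the (*VVI*) has a nonempty bounded solution set, they show that $A$ is nonempty, open and closed, so that $A=C^{*0}$. Related arguments show that a disconnected solution set of a monotone (*VVI*) has only unbounded components; see Yen and Yao [6] and Hieu [7]. Hieu et al. [8] obtain conclusions of this type for abstract set-valued mappings. Estimates for the number of components in the affine case are given in [9].

These works derive consequences of a few continuity properties of $S$. They leave the converse question untouched. *What can $A$ be when it is not all of $C^{*0}$? More generally, does monotonicity impose anything on $S$ beyond the properties used in* [1]*?* Further restrictions might be expected, because the scalar operators depend linearly on $\xi$. For instance, in finite dimensional convex vector optimization $A$ is convex, since sums of coercive convex functions are coercive.

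We show that for solution sets containing no lines there is no further restriction, once auxiliary variables are allowed (Theorem 3.1). For mappings into a fixed line-free closed convex set we find the optimal number of variables (Theorem 3.2). We then determine all pairs formed by $A$ and the set of solvable weights, and show that every open set occurs as $A$ exactly when there are at least as many variables as criteria (Theorem 3.3). The pairs arising from affine problems are determined in Theorem 3.4.

The closest result known to us is Komiya's inverse of the maximum theorem [10]. It represents an upper semicontinuous mapping with nonempty compact convex values in a Euclidean space as the solution mapping of a quasiconcave maximization problem. There the parameter may enter in any continuous way. Here it must enter linearly, and the values may be empty or unbounded. Our construction uses the homogenization of monotone mappings due to Andersen and Ye [11] and the compactification of $\mathbb R^q$ by directions [12].

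Section 2 contains the notation and the basic constructions. Section 3 gives the characterizations, first for finitely many criteria and then for infinite dimensional spaces.

## 2 Preliminaries

Let $Y$ be a Banach space with $\dim Y\ge2$, let $C\subset Y$ be a closed convex pointed cone, and fix $e\in \operatorname{int}C$. With $C^*$ the dual cone, put
$$C^{*0}=\{\xi\in C^*:\langle\xi,e\rangle=1\}.$$
We assume throughout that $C^{*0}$ is norm compact, which is automatic if $\dim Y<\infty$. Topological notions for sets of weights are relative to $C^{*0}$.

For a nonempty closed convex set $K$, we write $K_\infty$ for its recession cone and $\operatorname{barr}K$ for the cone of continuous linear functionals bounded above on $K$. A set is *line-free* if it contains no straight line.

Let $X$ be a reflexive Banach space, $K\subset X$ a nonempty closed convex set, and $F:K\rightrightarrows L(X,Y)$. Write $\xi u=\xi\circ u\in X^*$. The solution sets of the vector and scalar problems are
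$$SVVI(K,F)=\{x\in K:\exists u\in F(x),\ u(y-x)\notin-\operatorname{int}C\ \ \forall y\in K\},$$
$$S(\xi)=\{x\in K:\exists u\in F(x),\ \langle\xi u,y-x\rangle\ge0\ \ \forall y\in K\},\qquad \xi\in C^{*0}.$$
We put
$$D(K,F)=\{\xi:S(\xi)\neq\emptyset\},\qquad A(K,F)=\{\xi\in D(K,F):S(\xi)\text{ is bounded}\},$$
$$R(\xi)=\{d\in K_\infty:\langle\xi v,d\rangle\le0\ \ \forall v\in F(K)\}.$$

**Definition 2.1** The mapping $F$ is *$C$-monotone* if $(v-u)(y-x)\in C$ for all $(x,u),(y,v)$ in its graph. It is *scalar $C$-pseudomonotone* if, for all such pairs and all $\xi\in C^{*0}$,
$$\langle\xi u,y-x\rangle\ge0\ \Longrightarrow\ \langle\xi v,y-x\rangle\ge0 .$$
The problem $(K,F)$ is *admissible* if $F$ is scalar $C$-pseudomonotone and upper semicontinuous with nonempty compact convex values, and either $\dim X<\infty$ or $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$.

These are the hypotheses used in [1]. Every $C$-monotone mapping is scalar $C$-pseudomonotone. The four facts below come from [3], [13], [14] and [15], respectively; see also [1].

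**Lemma 2.1** *Let $(K,F)$ be admissible.*

(i) $SVVI(K,F)=\bigcup_{\xi\in C^{*0}}S(\xi)$.

(ii) $S(\xi)=\{x\in K:\langle\xi v,y-x\rangle\ge0\ \ \forall y\in K,\ v\in F(y)\}$.

(iii) *$\xi\in A(K,F)$ if and only if $R(\xi)=\{0\}$.*

(iv) *If $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$, there are $x_0\in X$ and $g\in X^*$ with $\langle g,x-x_0\rangle\ge\|x-x_0\|$ on $K$.*

The next lemma collects the limit arguments of [1].

**Lemma 2.2** *Let $(K,F)$ be admissible.*

(i) *If $\xi_k\to\xi$, $x_k\in S(\xi_k)$ and $x_k\rightharpoonup x$, then $x\in S(\xi)$.*

(ii) *If $\xi_k\to\xi$, $x_k\in S(\xi_k)$ and $\|x_k\|\to\infty$, then a subsequence of $x_k/\|x_k\|$ converges weakly to some $d\neq0$ with $S(\xi)+\mathbb R_+d\subset S(\xi)$.*

(iii) *$A(K,F)$ is open, and $D(K,F)$ is an $F_\sigma$ set, that is, a countable union of closed sets.*

*Proof* In (i) and (ii) we have $\langle\xi_kv,y-x_k\rangle\ge0$ for $y\in K$ and $v\in F(y)$, and $\xi_kv\to\xi v$ in norm. Passing to the limit gives (i). Dividing first by $\|x_k\|$ shows that a weak subsequential limit $d$ of $x_k/\|x_k\|$ lies in $R(\xi)$. It is nonzero because $\dim X<\infty$ or Lemma 2.1(iv) applies. Lemma 2.1(ii) then gives (ii).

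In the same way, if $\xi_k\to\xi$, unit vectors $d_k\in R(\xi_k)$ have a nonzero weak subsequential limit in $R(\xi)$. Hence $A(K,F)$ is open. Finally, by (i), the set of $\xi$ for which $S(\xi)$ meets a given closed ball is closed. □

We now make the inverse problem precise. Throughout, $q\ge1$.

**Definition 2.2** An admissible problem *realizes* $\Psi:C^{*0}\rightrightarrows\mathbb R^q$ if there is a continuous linear map $\pi:X\to\mathbb R^q$ such that

(R1) $\pi$ maps $S(\xi)$ bijectively onto $\Psi(\xi)$ for every $\xi$;

(R2) every subset of $SVVI(K,F)$ with bounded image under $\pi$ is bounded.

A linear map which is injective on a convex set is injective on its affine hull. Thus (R1) identifies $S(\xi)$ with $\Psi(\xi)$ by an affine isomorphism, which preserves dimension and boundedness.

**Definition 2.3** A mapping $\Psi:C^{*0}\rightrightarrows\mathbb R^q$, possibly with empty values, is *regular* if

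(P1) its values are convex and its graph is closed;

(P2) whenever $\xi_k\to\xi$, $\Psi(\xi)\ne\emptyset$, $y_k\in\Psi(\xi_k)$, $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to d$, one has $d\in\Psi(\xi)_\infty$;

(P3) the set of $\xi$ for which $\Psi(\xi)$ is nonempty and bounded is open.

It is convenient to place the weights in a Hilbert space $H$. We choose $V\in L(H,Y)$ such that $V^*$ is injective on $C^{*0}$, as follows.

- If $\dim Y=m<\infty$, take $H=\mathbb R^{m-1}$ and let the range of $V$ be complementary to $\mathbb Re$.
- If $\dim Y=\infty$, take $H=\ell^2$ and $Vh=\sum_j2^{-j}h_jy_j$, where the unit vectors $y_j$ separate the points of $C^{*0}$. Such vectors exist because $C^{*0}$ is norm separable.

We identify $\xi$ with $p=V^*\xi$, and $C^{*0}$ with the compact convex set $P=V^*(C^{*0})$. In the first case $P$ has nonempty interior, since $C$ is pointed.

Suppose that mappings $T_p:K\to X^*$ have the form
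$$\langle T_p(x),h\rangle=\langle T_0(x),h\rangle+\langle p,B(x)h\rangle,\qquad B(x)\in L(X,H).$$
Then they are the scalarizations of
$$F(x)h=\langle T_0(x),h\rangle e+VB(x)h. \tag{2.1}$$
By the bipolar theorem, $F$ is $C$-monotone if every $T_p$, $p\in P$, is monotone.

The first construction deals with compact values.

**Lemma 2.3** *Let $E\neq\{0\}$ be a Euclidean space. Let $\Phi:P\rightrightarrows E$ have nonempty convex values and a compact graph contained in an open ball $\mathcal B\subset H\times E$. There is a monotone $C^1$ mapping $G:\mathcal B\to H\times E$ such that $G_p:=G-(p,0)$ satisfies*
$$G_p(a_0)=0,\qquad \langle G_p(a),a-a_0\rangle>0 \tag{2.2}$$
*for all $p\in P$, $a_0\in\{p\}\times\Phi(p)$ and $a\in\mathcal B\setminus(\{p\}\times\Phi(p))$.*

*Proof* If $p\in P$ and $w\notin\Phi(p)$, some affine function $\lambda$ on $E$ is positive at $w$ and negative on $\Phi(p)$. Since the graph is compact, $\lambda$ is negative on $\Phi(P\cap O)$ for some open ball $O\subset H$ about $p$. By the Lindelöf property, there are countably many such pairs $(O_j,\lambda_j)$ for which the sets $O_j\times\{\lambda_j>0\}$ cover $(P\times E)\setminus\operatorname{gph}\Phi$.

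Let $\varphi_j\ge0$ be a bounded $C^1$ function on $H$ with bounded gradient, positive exactly on $O_j$. Put $b_j=\nabla\lambda_j$ and $t_j(w)=\max\{\lambda_j(w),0\}$, and define
$$G(z,w)=(z,g(z,w)),\qquad g(z,w)=\sum_j\varepsilon_j\varphi_j(z)^2t_j(w)^2b_j .$$
Choose $\varepsilon_j>0$ so small that this series and its derivative converge uniformly on $\mathcal B$, and that $\sum_j\varepsilon_jt_j^3\|\nabla\varphi_j\|^2\le1$ on $\mathcal B$.

For $(h,k)\in H\times E$, put $\alpha_j=t_j\langle\nabla\varphi_j,h\rangle$ and $\beta_j=\varphi_j\langle b_j,k\rangle$. Then
$$\langle DG(h,k),(h,k)\rangle=\|h\|^2+2\sum_j\varepsilon_jt_j(\alpha_j\beta_j+\beta_j^2)\ge\|h\|^2-\tfrac12\sum_j\varepsilon_jt_j\alpha_j^2\ge\tfrac12\|h\|^2 .$$
Integrating along segments, we obtain for $a=(z,w)$ and $a'=(z',w')$ in $\mathcal B$
$$\langle G(a)-G(a'),a-a'\rangle\ge\tfrac12\|z-z'\|^2. \tag{2.3}$$

Let $a_0=(p,w_0)$ with $w_0\in\Phi(p)$. If $\varphi_j(p)>0$, then $\lambda_j(w_0)<0$. Hence $g(a_0)=0$ and $G_p(a_0)=0$. For $a=(z,w)$ with $z\ne p$, the inequality in (2.2) follows from (2.3). If $z=p$ and $w\notin\Phi(p)$, then
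$$\langle G_p(a),a-a_0\rangle=\sum_j\varepsilon_j\varphi_j(p)^2t_j(w)^2\big(\lambda_j(w)-\lambda_j(w_0)\big).$$
All terms are nonnegative, and the covering property makes at least one of them positive. □

We next send a hyperplane to infinity while keeping monotonicity and the affine dependence on $p$. Formula (2.5) below is the homogenization of [11].

**Lemma 2.4** *Let $r\ge1$, and let $\Gamma:P\rightrightarrows\mathbb R^r\times\mathbb R_+$ have nonempty values and a compact graph. Suppose that a unit vector $c\in\mathbb R^{r+1}$ satisfies $\langle c,\nu\rangle>0$ for all $\nu\in\Gamma(P)$. Let $N(p)$ be the convex cone generated by $\Gamma(p)$.*

*Then there are a nonempty closed convex set $K\subset X:=H\times\mathbb R^r$ with $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$ and a continuous $C$-monotone mapping $F:K\to L(X,Y)$ such that*
$$S(p)=\big\{\big(\langle c,(y,1)\rangle\,p,\ y\big):(y,1)\in N(p)\big\},\qquad p\in P. \tag{2.4}$$
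*If $\dim H<\infty$, then (2.4) also holds for some $C$-monotone $C^1$ mapping on the constraint set $X$.*

*Proof* *Step 1: construction.* Let $E=c^\perp\subset\mathbb R^{r+1}$ and
$$\Phi(p)=\operatorname{conv}\{\nu/\langle c,\nu\rangle-c:\nu\in\Gamma(p)\}\subset E.$$
By Carathéodory's theorem, $\operatorname{gph}\Phi$ is compact. Choose $\rho$ with $\|a\|<\rho$ on $\operatorname{gph}\Phi$, and apply Lemma 2.3 on the ball of radius $\rho+3$ about $0$. Regard $c$ and $p$ as vectors of the space
$$\widehat X=X\times\mathbb R=\mathbb Rc\oplus(H\times E),$$
and put $L_t=\{s(c+a):s\ge0,\ a\in H\times E,\ \|a\|\le t\}$. For $p\in H$, define on $\operatorname{int}L_{\rho+3}$
$$\widehat G_p(s(c+a))=s\big(G_p(a)-\langle G_p(a),a\rangle c\big). \tag{2.5}$$
For $\hat x=s(c+a)$ and $\hat x'=s'(c+a')$ we have
$$\langle\widehat G_p(\hat x),\hat x'\rangle=ss'\langle G_p(a),a'-a\rangle. \tag{2.6}$$
Consequently $\langle\widehat G_p(\hat x),\hat x\rangle=0$, and
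$$\langle\widehat G_p(\hat x)-\widehat G_p(\hat x'),\hat x-\hat x'\rangle=ss'\langle G(a)-G(a'),a-a'\rangle\ge0.$$
The weight enters only through a skew-symmetric linear term:
$$\widehat G_p(\hat x)=\widehat G_0(\hat x)+\langle p,\hat x\rangle c-\langle c,\hat x\rangle p. \tag{2.7}$$

For $p\in P$, let $M(p)=\{s(c+(p,w)):s>0,\ w\in\Phi(p)\}$. This is a nonempty subset of $\operatorname{int}L_\rho$, and its elements have nonnegative last coordinate. Fix $\mu\in M(p)$. By (2.2) and (2.6),
$$\widehat G_p=0\ \text{ on }M(p),\qquad \langle\widehat G_p(\hat x),\mu\rangle<0\ \text{ for }\hat x\in L_\rho\setminus(M(p)\cup\{0\}). \tag{2.8}$$

Put $K=\{x:(x,1)\in L_\rho\}$. This closed convex set is nonempty, because $L_\rho$ contains points near $\mu$ with positive last coordinate. The estimate $\|x\|\le(1+\rho)\langle c,(x,1)\rangle$ on $K$ shows that $\operatorname{barr}K$ contains a ball.

Let $T_p(x)$ be the $X$-component of $\widehat G_p(x,1)$. Each $T_p$ is monotone, and by (2.7) formula (2.1) defines a continuous $C$-monotone mapping $F$. Moreover,
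$$\langle T_p(x),x'-x\rangle=\langle\widehat G_p(x,1),(x',1)\rangle,\qquad x\in K,\ x'\in X. \tag{2.9}$$

*Step 2: the solution sets.* If $(x,1)\in M(p)$, then $T_p(x)=0$, so $x\in S(p)$. Conversely, let $x\in S(p)$. The vector $(x,1)+\mu$ is a positive multiple of some $(x',1)$ with $x'\in K$. By (2.9),
$$0\le\langle\widehat G_p(x,1),(x,1)+\mu\rangle=\langle\widehat G_p(x,1),\mu\rangle,$$
and (2.8) gives $(x,1)\in M(p)$. This proves (2.4).

*Step 3: removal of the constraint.* Let $\dim H<\infty$. The intersection $\Lambda$ of the unit ball with the negative polar cone of $L_\rho$ is a convex body. Define
$$\Theta(\hat x)=\int_\Lambda\max\{\langle b,\hat x\rangle,0\}\,b\,db .$$
This mapping vanishes on $L_\rho$. By dominated convergence it is $C^1$ away from $0$, with
$$D\Theta(\hat x)=\int_{\Lambda\cap\{\langle b,\hat x\rangle>0\}}bb^{T}\,db .$$
This matrix is positive semidefinite. It is positive definite for $\hat x\notin L_\rho$, since the domain of integration then has interior points.

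Let $\chi$ be a $C^1$ function on $\widehat X\setminus\{0\}$, positively homogeneous of degree zero, equal to $1$ on $L_{\rho+1}\setminus\{0\}$ and to $0$ outside $L_{\rho+2}$. Consider $\chi\widehat G_0+\kappa\Theta$ with $\kappa>0$. Its derivative is homogeneous of degree zero and has a nonnegative quadratic form on $\operatorname{int}L_{\rho+1}$. On the compact set of the remaining unit vectors, $D\Theta$ is uniformly positive definite. Hence, for large $\kappa$, the quadratic form is nonnegative at every point of $\widehat X\setminus\{0\}$.

Substituting this mapping for $\widehat G_0$ in (2.7) extends every $T_p$ from $K$ to a monotone $C^1$ mapping on $X$. Formula (2.1) extends $F$ accordingly. The solutions of the unconstrained scalar problem are the zeros of $T_p$, and they include the set (2.4). By Step 2, it remains to show that every zero $x$ lies in $K$.

For $t\ge0$, write $(x,1)+t\mu$ as a positive multiple of $(x_t,1)$. For $y\in K$, monotonicity and (2.9) give $\langle\widehat G_p(y,1),(x,1)\rangle\le0$, while (2.8) gives $\langle\widehat G_p(y,1),\mu\rangle\le0$. Thus
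$$\langle T_p(y),y-x_t\rangle\ge0\qquad\forall y\in K.$$
If $x_t\in K$, Lemma 2.1(ii) and Step 2 therefore give $(x_t,1)\in M(p)\subset\operatorname{int}L_\rho$. So the closed set $\{t\ge0:x_t\in K\}$ is also open in $\mathbb R_+$. It contains all large $t$, because $\mu\in\operatorname{int}L_\rho$. Hence it contains $0$. □

For a nonempty closed convex set $Q\subset\mathbb R^q$, the closed convex cone generated by $Q\times\{1\}$ is
$$\operatorname{hom}Q=\{t(y,1):t>0,\ y\in Q\}\cup(Q_\infty\times\{0\}).$$
If $Q$ is line-free, this cone is pointed, so some linear functional is positive on its nonzero elements. The last lemma fills the empty values of a regular mapping with directions.

**Lemma 2.5** *Let $\Psi:P\rightrightarrows\mathbb R^q$ be regular, with domain $D\neq\emptyset$. There is a mapping $\Gamma$ from $P$ to the unit sphere of $\mathbb R^{q+1}$, with nonempty values and compact graph, such that*

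(i) *for $p\in D$, $\Gamma(p)$ is the set of unit vectors of $\operatorname{hom}\Psi(p)$;*

(ii) *for $p\notin D$, $\Gamma(p)\subset\mathbb R^q\times\{0\}$;*

(iii) *$\Gamma(P)\subset\operatorname{hom}Q$ for every closed convex set $Q\supset\Psi(P)$.*

*Proof* Let $\Gamma_0$ be the mapping whose graph is the closure of
$$\{(p,(y,1)/\|(y,1)\|):y\in\Psi(p)\}.$$
Its domain is $\overline D$, and it satisfies (i)–(iii) by (P1) and (P2). If $\overline D=P$, take $\Gamma=\Gamma_0$.

Otherwise let $Z$ be the boundary of $\overline D$ in $P$. It is compact, and it is nonempty because $P$ is connected. By (P3), $\Psi(p)$ is empty or unbounded for $p\in Z$. In both cases the set $\Gamma_\infty(p):=\Gamma_0(p)\cap(\mathbb R^q\times\{0\})$ is nonempty. Put $\Gamma=\Gamma_0$ on $\overline D$, and for $p\notin\overline D$ put
$$\Gamma(p)=\bigcup\{\Gamma_\infty(p'):p'\text{ is a nearest point to }p\text{ in }Z\}.$$

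Only closedness of the graph needs checking. Let $p_k\notin\overline D$, let $p_k'$ be nearest to $p_k$ in $Z$, let $\nu_k\in\Gamma_\infty(p_k')$, and suppose that $(p_k,\nu_k)\to(p,\nu)$. A subsequence of $p'_k$ converges to a point $p'$ nearest to $p$ in $Z$, and $\nu\in\Gamma_\infty(p')$. If $p\notin\overline D$, this gives $\nu\in\Gamma(p)$. If $p\in\overline D$, then $p\in Z$, so $p'=p$ and again $\nu\in\Gamma(p)$. □

## 3 Solution mappings and well-posed weights for (VVI)

We begin with finitely many criteria.

**Theorem 3.1** *Let $2\le\dim Y=m<\infty$, and let $\Psi:C^{*0}\rightrightarrows\mathbb R^q$ have line-free values. The following statements are equivalent.*

(i) *$\Psi$ is realized by an admissible problem.*

(ii) *$\Psi$ is regular.*

(iii) *$\Psi$ is realized by a single-valued $C$-monotone $C^1$ mapping $F$ on $K=\mathbb R^n$, with $n\le q+m$, such that $SVVI(K,F)$ is homeomorphic to $\operatorname{gph}\Psi$.*

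*If all values of $\Psi$ lie in one line-free closed convex set $Q$, then one can take $n=q+m-1$ in* (iii).

*Proof* The implication (iii)⇒(i) is clear.

(i)⇒(ii). The values of $\Psi$ are convex by Lemma 2.1(ii), and (P3) follows from Lemma 2.2(iii). Let $\xi_k\to\xi$ and $y_k=\pi x_k$ with $x_k\in S(\xi_k)$. If $y_k\to y$, then $(x_k)$ is bounded by (R2). A weak subsequential limit $x$ lies in $S(\xi)$ and satisfies $\pi x=y$. This proves (P1).

In the situation of (P2) we have $\|x_k\|\to\infty$. Let $d'$ be the direction given by Lemma 2.2(ii). The nonempty set $S(\xi)$ contains a ray with direction $d'$, so $\pi d'\ne0$ by (R1). Therefore $d=\pi d'/\|\pi d'\|\in\Psi(\xi)_\infty$.

(ii)⇒(iii). Let $D$ be the domain of $\Psi$. If $D=\emptyset$, apply Lemma 2.4 with $r=q$ and $\Gamma\equiv\{c\}$, where $c$ is a unit vector of $\mathbb R^q\times\{0\}$. Assume now that $D\ne\emptyset$, and take $\Gamma$ from Lemma 2.5. The convex cone $N(p)$ generated by $\Gamma(p)$ satisfies
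$$\{y:(y,1)\in N(p)\}=\Psi(p)\qquad\forall p\in P.$$

Suppose first that $\Psi(P)\subset Q$ with $Q$ closed, convex and line-free. Choose a unit vector $c$ which is positive on $\operatorname{hom}Q\setminus\{0\}$. Lemma 2.4 gives an unconstrained problem in $\mathbb R^{m-1}\times\mathbb R^q$ with
$$S(p)=\{(\langle c,(y,1)\rangle p,\ y):y\in\Psi(p)\}. \tag{3.1}$$
The projection onto $y$ satisfies (R1) and (R2).

In general no common $c$ need exist, and we add one coordinate. Let $U$ be the set of $p\in P$ for which some $b\in\mathbb R^{q+1}$ satisfies $\langle b,\nu\rangle>1$ on $\Gamma(p)$. By compactness of the graph, the same $b$ works near $p$, so $U$ is open. Also $D\subset U$, because the values of $\Psi$ are line-free. A partition of unity gives a continuous map $\ell_0:U\to\mathbb R^{q+1}$ with $\langle\ell_0(p),\nu\rangle>1$ on $\Gamma(p)$.

Put $\delta(p)=\min\{1,\operatorname{dist}(p,P\setminus U)\}$, with $\operatorname{dist}(p,\emptyset)=\infty$, and $\ell=\ell_0/\delta$ on $U$. Define $\Gamma':P\rightrightarrows\mathbb R\times\mathbb R^{q+1}$ by
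$$\Gamma'(p)=\begin{cases}\{(1,\nu/\langle\ell(p),\nu\rangle):\nu\in\Gamma(p)\},&p\in U,\\ \{(1,0)\},&p\notin U.\end{cases}$$
Its graph is compact, because $\ell$ is continuous on $U$ and the second component has norm at most $\delta(p)$. For $p\in U$, the convex cone generated by $\Gamma'(p)$ is $\{(\langle\ell(p),\nu\rangle,\nu):\nu\in N(p)\}$. Lemma 2.4, with $r=q+1$ and $c=(1,0)$, now gives an unconstrained problem in $\mathbb R^{q+m}$ with
$$S(p)=\{(sp,s,y):y\in\Psi(p),\ s=\langle\ell(p),(y,1)\rangle\}. \tag{3.2}$$
The projection onto $y$ satisfies (R1). By (P1), the set of $p$ for which $\Psi(p)$ meets a given closed ball is a compact subset of $U$. Since $\ell$ is bounded on this set, (R2) holds as well.

In (3.1) and (3.2), the solution is a continuous function of $(p,y)\in\operatorname{gph}\Psi$. Since the coefficient of $p$ is positive, $(p,y)$ is also a continuous function of the solution. Hence $SVVI(K,F)$ is homeomorphic to $\operatorname{gph}\Psi$. □

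**Remark 3.1** (i) Regularity is what the method of [1] uses. If $\Psi(P)$ is nonempty and bounded, the domain of $\Psi$ is closed by (P1) and open by (P3), so it equals $P$. If all values are nonempty and bounded, then $\Psi(P)$ is bounded by (P2). Theorem 3.1 shows that, for line-free values and in the sense of Definition 2.2, this list of properties is complete.

(ii) In particular, the solution mapping of any set-valued admissible problem on a line-free set in $\mathbb R^q$ is realized by a family of monotone $C^1$ equations with $m-1$ more unknowns.

The number $q+m-1$ cannot be lowered, even for compact values.

**Theorem 3.2** *Let $2\le\dim Y=m<\infty$ and $q\ge1$. There is a mapping $\Psi:C^{*0}\rightrightarrows\mathbb R^q$ with nonempty convex values and compact graph which is not realized by any admissible problem with $\dim X<q+m-1$.*

*Proof* Fix $p_0\in\operatorname{int}P$ and put
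$$\Psi(p)=\{\|p\|^2\}\times[-1,1]^{q-1}\quad(p\ne p_0),\qquad \Psi(p_0)=[\|p_0\|^2,\|p_0\|^2+1]\times[-1,1]^{q-1}.$$
Suppose that $\Psi$ is realized in a subspace $X$ of $\mathbb R^k$, where $k=q+m-2$. By (R2) and Lemma 2.2(i), $\operatorname{gph}S$ is compact. Hence the unique point $x(p,y)\in S(p)$ with $\pi x(p,y)=y$ depends continuously on $(p,y)\in\operatorname{gph}\Psi$.

The map $(p,y)\mapsto x(p,y)$ is injective. Indeed, if $x(p,y)=x(p',y')=x$, then $y=y'$. By Lemma 2.1(ii), $x\in S(p'')$ for every $p''\in[p,p']$. Thus $\|p''\|^2=y_1$ on this segment, except possibly at $p_0$. This forces $p=p'$.

It follows that $\iota(p,w)=x(p,(\|p\|^2,w))$ is a continuous injection of the open set $\operatorname{int}P\times(-1,1)^{q-1}\subset\mathbb R^k$ into $\mathbb R^k$. By invariance of domain, its image is open. But the points $x(p_0,(\|p_0\|^2+t,0))$, $0<t\le1$, lie outside this image and converge to $\iota(p_0,0)$ as $t\to0$. This is a contradiction. □

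We turn to the well-posed weights. The next theorem involves no projection.

**Theorem 3.3** *Let $2\le\dim Y=m<\infty$ and $n\ge1$.*

(i) *Let $n\ge m$. Subsets $A,D$ of $C^{*0}$ equal $A(K,F),D(K,F)$ for some admissible problem in $\mathbb R^n$ if and only if $A$ is open, $D$ is an $F_\sigma$ set and $A\subset D$. One can take $K=\mathbb R^n$ and $F$ single-valued, $C$-monotone and $C^1$. If $D=A$, one can also make $SVVI(K,F)$ homeomorphic to $A$.*

(ii) *Let $n<m$, and let $(K,F)$ be admissible in $\mathbb R^n$. For every $\xi\notin A(K,F)$ in the relative interior of $C^{*0}$, there are linearly independent $\zeta_1,\dots,\zeta_{m-n}\in Y^*$, vanishing at $e$, such that $A(K,F)$ is disjoint from*
$$\Big\{\xi+\sum_{i=1}^{m-n}t_i\zeta_i:\ t\in\mathbb R^{m-n},\ t_1\ge0\Big\}. \tag{3.3}$$

*Consequently, every open subset of $C^{*0}$ is the set of well-posed weights of an admissible problem in $\mathbb R^n$ if and only if $n\ge m$.*

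*Proof* (i) Necessity is Lemma 2.2(iii). For sufficiency, write $D\setminus A=\bigcup_{j\ge1}D_j$ with closed sets $D_j$, and put $\delta(p)=\min\{1,\operatorname{dist}(p,P\setminus A)\}$. Define $\Psi:P\rightrightarrows\mathbb R_+$ by
$$\operatorname{gph}\Psi=\{(p,y):y\,\delta(p)=1\}\ \cup\ \bigcup_{j\ge1}\big(D_j\times[j,\infty)\big). \tag{3.4}$$
This is a locally finite union of closed sets, so it is closed. The value $\Psi(p)$ is a point on $A$, a half-line on $D\setminus A$, and empty elsewhere. Thus (P1) and (P3) hold. Condition (P2) holds on $A$ by local boundedness, and on $D\setminus A$ because $\Psi(p)_\infty=\mathbb R_+$.

Theorem 3.1 with $q=1$ and $Q=\mathbb R_+$ gives the required problem in $\mathbb R^m$. If $D=A$, then $\operatorname{gph}\Psi$ is homeomorphic to $A$. For $n>m$, use the scalarizations $(x,x')\mapsto(T_p(x),x')$ with $x'\in\mathbb R^{n-m}$.

(ii) Translate $K$ so that $0\in K$, and take a unit vector $d\in R(\xi)$. For each integer $r\ge2$, let $K_r=\{y\in K:\|y\|\le r\}$. By Kakutani's theorem, the variational inequality for $\xi F$ on the compact convex set $K_r+r^2d\subset K$ is solvable. So there are $x_r\in K_r+r^2d$ and $u_r\in F(x_r)$ with
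$$\langle\xi u_r,y+r^2d-x_r\rangle\ge0\qquad\forall y\in K_r .$$
Note that $x_r/r^2\to d$, and that $\langle d,x_r-y\rangle\ge r^2-2r\ge0$ for $y\in K_r$.

Fix an inner product on $Y^*$. The subspace $\{\zeta:\langle\zeta,e\rangle=0,\ \zeta u_r\in\mathbb Rd\}$ has dimension at least $(m-1)-(n-1)=m-n$. It therefore contains orthonormal vectors $\zeta_1^r,\dots,\zeta_{m-n}^r$ with $\zeta^r_1u_r\in-\mathbb R_+d$ and $\zeta_i^ru_r=0$ for $i\ge2$. Along a subsequence they converge to orthonormal vectors $\zeta_i$.

Let $\eta=\xi+\sum t_i\zeta_i$, with $t_1\ge0$, lie in the relative interior of $C^{*0}$. For large $r$ we have $\eta_r:=\xi+\sum t_i\zeta_i^r\in C^{*0}$, and $\eta_ru_r=\xi u_r-\gamma_rd$ with $\gamma_r\ge0$. For $y\in K_r$,
$$\langle\eta_ru_r,y-x_r\rangle=\langle\xi u_r,y+r^2d-x_r\rangle-r^2\langle\xi u_r,d\rangle+\gamma_r\langle d,x_r-y\rangle\ge0 .$$
Pseudomonotonicity gives $\langle\eta_rv,y-x_r\rangle\ge0$ for $v\in F(y)$. Fix $y\in K$ and $v\in F(y)$, divide by $r^2$ and let $r\to\infty$. We get $\langle\eta v,d\rangle\le0$. Thus $d\in R(\eta)$ and $\eta\notin A(K,F)$.

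Any other weight in (3.3) is a limit of such points along the segment from $\xi$. Since $A(K,F)$ is open, (ii) follows. Finally, (ii) shows that the complement of a single relative interior point does not occur as $A(K,F)$ when $n<m$. □

If constraints are allowed and $D=A$, there is an explicit formula.

**Example 3.1** Let $A\subset P\subset\mathbb R^{m-1}$ be open in $P$, and let $\delta$ be as in (3.4). On $K=\{(s,sz):s\ge1,\ z\in P\}\subset\mathbb R^m$, define
$$T_p(s,sz)=\Big(s\langle p-z,z\rangle+\delta(z)-\frac1s,\ \ s(z-p)\Big).$$
For distinct points $x=(s,sz)$ and $x'=(s',s'z')$,
$$\langle T_p(x)-T_p(x'),x-x'\rangle=ss'\|z-z'\|^2+(\delta(z)-\delta(z'))(s-s')+\frac{(s-s')^2}{ss'}>0,$$
because $\delta$ is $1$-Lipschitz. If $p\in A$, then $(1,p)/\delta(p)$ is a zero of $T_p$, and hence the unique solution. If $p\notin A$, then
$$\langle T_p(s,sz),(1,p)\rangle\le-s\|z-p\|^2+\|z-p\|-\frac1s<0 .$$
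Since $(1,p)\in K_\infty$, there is no solution. Thus (2.1) gives $A(K,F)=D(K,F)=A$.

**Remark 3.2** Take $m=n=2$ and $P=[0,1]$. By Theorem 3.3, there are monotone $C^1$ mappings $F_1,F_2:\mathbb R^2\to\mathbb R^2$ such that $(1-p)F_1+pF_2$, $p\in[0,1]$, has a zero exactly when $p$ is rational. Taking $A=\emptyset$ and every $D_j$ equal to the Cantor set in (3.4) gives a solution set with uncountably many components. Thus no bound in terms of $m$ and $n$, of the kind studied in [9], extends to nonlinear monotone problems.

For affine problems, semialgebraicity is the only additional restriction on the pair $(A,D)$.

**Theorem 3.4** *Let $2\le\dim Y=m<\infty$, and let $C$ be semialgebraic, for example $C=\mathbb R^m_+$. Subsets $A,D$ of $C^{*0}$ equal $A(K,F),D(K,F)$ for some affine $C$-monotone $F$ on a polyhedron $K$ in some $\mathbb R^n$ if and only if both are semialgebraic, $A$ is open and $A\subset D$.*

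*Proof* Necessity follows from Lemma 2.2 and the Tarski–Seidenberg theorem.

For sufficiency, recall that an open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities [16, Theorem 2.7.2]. Apply this to $\mathbb R^{m-1}\setminus(P\setminus A)$, and use the usual description of a semialgebraic set for $D$. We obtain
$$A=\bigcup_{i\in I}\{p\in P:f_{ij}(p)>0\ \forall j\in J_i\},$$
$$D=\bigcup_{i\in I'}\{p\in P:g_i(p)=0,\ f_{ij}(p)>0\ \forall j\in J_i\},$$
with polynomials $f_{ij},g_i$, nonempty finite index sets, and $I\cap I'=\emptyset$. Consider the linear program which minimizes $\sum y_{ij}$ subject to
$$y_{ij}\ge0,\qquad x_i\le f_{ij}(p)y_{ij}\qquad(i\in I\cup I',\ j\in J_i),$$
$$\sum_{k\in I}x_k\ge0,\qquad g_i(p)^2x_i\le\sum_{k\in I}x_k\quad(i\in I'),\qquad\sum_{k\in I\cup I'}x_k\ge1 .$$

If $p$ lies in the $i$-th piece of $D$, a feasible point is given by $x_i=1$, $y_{ij}=1/f_{ij}(p)$ and all other variables zero. If $p$ lies in the $i$-th piece of $A$, all inequalities can be satisfied strictly. Indeed, for $k\ne i$ take $y_{kj}=1$ and $x_k<\min\{0,\min_jf_{kj}(p)\}$; then take $x_i$ large, and finally take the $y_{ij}$ large.

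If $p\notin A$, every feasible point has $x_k\le0$ for all $k\in I$. So $\sum_{k\in I}x_k=0$, and strict feasibility fails. Moreover $x_i>0$ for some $i\in I'$, which forces $g_i(p)=0$ and $f_{ij}(p)>0$ for all $j\in J_i$. Thus the program is feasible exactly on $D$ and strictly feasible exactly on $A$.

The sublevel sets of the objective in the feasible set are bounded. Indeed, a bound on the $y_{ij}$ bounds the $x_i$ from above, and the last constraint then bounds them from below.

Write the program as $\min\{\langle b,w\rangle:W(p)w\ge a\}$. By linear programming duality, its set of primal–dual optimal pairs $(w,\lambda)$ is nonempty exactly on $D$. For $p\in D$, the primal optimal set is bounded, and the dual optimal set has recession cone
$$\{\lambda\ge0:W(p)^T\lambda=0,\ \langle a,\lambda\rangle\ge0\}.$$
By Motzkin's transposition theorem, this cone is trivial exactly when $W(p)w>a$ is solvable. Hence the set of optimal pairs is nonempty and bounded exactly on $A$.

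It remains to make the dependence on $p$ affine. We use the standard device of one variable for each monomial. Write $W(p)=\sum_{|\alpha|\le N}p^\alpha W_\alpha$, and introduce $\mathbf w=(w_\alpha)_{|\alpha|\le N}$ with $w_0=w$. For each $\alpha\ne0$, choose $j$ with $\alpha_j>0$, let $\alpha'$ be obtained by lowering $\alpha_j$ by one, and impose $w_\alpha=p_jw_{\alpha'}$.

These equations have the form $E(p)\mathbf w=0$, where $E(p)$ is affine in $p$. They are triangular, so $E(p)$ has full row rank, and they say that $w_\alpha=p^\alpha w$. Put $\mathbf W\mathbf w=\sum W_\alpha w_\alpha$ and $\mathbf b=(b,0,\dots,0)$. On $K=\{(\mathbf w,\lambda,\mu):\lambda\ge0\}$, define
$$T_p(\mathbf w,\lambda,\mu)=\big(\mathbf b-\mathbf W^T\lambda-E(p)^T\mu,\ \ \mathbf W\mathbf w-a,\ \ E(p)\mathbf w\big).$$
Its linear part is skew-symmetric and affine in $p$, so (2.1) gives an affine $C$-monotone $F$.

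The vector $\mathbf b-\mathbf W^T\lambda$ lies in the range of $E(p)^T$ exactly when it is orthogonal to $\ker E(p)$, that is, when $W(p)^T\lambda=b$. In that case $\mu$ is unique and depends affinely on $\lambda$. Therefore $S(p)$ is affinely isomorphic to the set of optimal pairs $(w,\lambda)$, which proves the theorem. □

The characterizations persist in the infinite dimensional setting of [1, Theorem 3.3].

**Theorem 3.5** *Let $Y$ be an infinite dimensional Banach space, with $C^{*0}$ norm compact.*

(i) *A mapping $\Psi:C^{*0}\rightrightarrows\mathbb R^q$ with line-free values is realized by an admissible problem if and only if it is regular.*

(ii) *Subsets $A,D$ of $C^{*0}$ equal $A(K,F),D(K,F)$ for an admissible problem if and only if $A$ is open, $D$ is an $F_\sigma$ set and $A\subset D$.*

*In both cases one can take $X=\ell^2$, $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$, and $F$ single-valued, continuous and $C$-monotone.*

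*Proof* The necessity arguments in Theorems 3.1 and 3.3(i) do not use $\dim Y<\infty$. In the sufficiency argument of Theorem 3.1, the finite dimension of $H$ is used only to count variables and in Step 3 of Lemma 2.4. Taking $H=\ell^2$ and using the first assertion of that lemma instead proves (i). Applying (i) to (3.4) proves (ii). □

The last example shows that line-freeness cannot be omitted from Theorem 3.1, because solution sets containing lines obey an additional algebraic restriction. We do not characterize the realizable mappings in that case.

**Example 3.2** Let $m=2$ and $P=[0,1]$. Put $\Psi(p)=\mathbb R$ for $p\le1/2$ and $\Psi(p)=\{0\}$ for $p>1/2$. This mapping is regular.

Suppose that an admissible problem realizes it. Then $K$ contains a line, so $\operatorname{int}(\operatorname{barr}K)=\emptyset$ and $X$ is finite dimensional. Let $L=K_\infty\cap(-K_\infty)$, and let $v_1,\dots,v_k\in F(K)$ span the linear hull of $F(K)$. By Lemma 2.1(ii), a nonempty set $S(\xi)$ contains a line if and only if the linear map
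$$L\ni d\mapsto(\langle\xi v_1,d\rangle,\dots,\langle\xi v_k,d\rangle)$$
is not injective. The matrix $B(p)$ of this map is affine in $p$. The polynomial $\det(B(p)^TB(p))$ vanishes on $[0,1/2]$, and hence everywhere. Thus $S(1)$ contains a line, although by (R1) it is a single point. So $\Psi$ is not realizable.
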